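\documentclass[aps,pra,reprint,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbbm 1}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\MH}{\mathcal M_{\mathrm{Haar}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Sharp conditions for the emergence of quantum state designs from random measurement bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the large bath of a nearly maximally mixed system is measured in a Haar-random basis, the post-measurement states form an approximate quantum state $k$-design. We determine the mean error of this design up to universal constants. For every pure state of a $d$-dimensional system and an $M$-dimensional bath, with $d,M,k\ge2$, it is the sum of two terms. One is $[\binom{d+k-1}{k}/M]^{1/2}$, capped at one. The other is the trace distance of $\min\{k,d\}$ copies of the reduced state from the maximally mixed state. We also treat bases drawn from unitary $t$-designs. For fixed $k\ge2$ and a fixed reduced state of rank $r\ge2$, the mean distance from the $k$-th Scrooge moment, in the worst case over exact $t$-designs, is of order $M^{-1/2}+t^{-(r+1)}$. The upper bound extends to designs with sufficiently small relative error and applies even to a single qubit.
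\end{abstract}

\maketitle

A small part $A$ of a chaotic many-body system is expected to relax to a thermal state, which at infinite temperature is $\tau=\id/d$ with $d=\dim\mathcal H_A$. Let $\ket\Psi$ be the global pure state, let $\rho$ be its reduced state on $A$, and denote the eigenvalues of $\rho$ by $\lambda_1\ge\dots\ge\lambda_d$. The usual measure of thermalization is
\begin{equation}
\delta:=D(\rho,\tau),\qquad D(X,Y):=\tfrac12\|X-Y\|_1 .
\end{equation}
A finer probe is to measure the complement $\bar A$, of dimension $M$, in an orthonormal basis. Outcome $z$ has some probability $p_z$ and leaves $A$ in a pure state $\ket{\psi_z}$. Labelling the basis by a unitary $U$, we write
\begin{equation}
\cM_U:=\sum_{z=1}^M p_z\proj{\psi_z}^{\otimes k}
\end{equation}
for the $k$-th moment of this ensemble. The ensemble is an \emph{$\epsilon$-approximate $k$-design} if $D(\cM_U,\MH)\le\epsilon$. Here $\MH$ is the maximally mixed state on the symmetric subspace of $\mathcal H_A^{\otimes k}$. Such designs have been found in experiments, simulations and solvable models \cite{Choi,Cotler,HoChoi}.

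Wilming and Roth \cite{WR} proved that thermalization alone produces them when $U$ is Haar random. If $\delta<1/(2d)$ and
\begin{equation}\label{eq:WR}
M>\frac{4(2k-1)^2d^{2k-1}}{\epsilon'^2}\log\frac{2d^{2k}}{\Delta},
\end{equation}
their theorem gives $\epsilon\le\epsilon'+2k\sqrt{d\delta}+d\delta$ with probability at least $1-\Delta$.

In this work we replace this sufficient condition by one that is necessary and sufficient up to universal constants. Throughout, $d,M,k\ge2$ and
\begin{equation}
d_k:=\binom{d+k-1}{k},\qquad \kappa:=\min\{k,d\}.
\end{equation}
The letters $c,C$ denote positive constants, which are universal unless they carry subscripts. We write $X\asymp Y$ for $cY\le X\le CY$. Averages over $U$ are Haar averages unless another measure is indicated.

\begin{theorem}\label{thm:haar}
For every state $\ket\Psi$ and a Haar-random measurement basis,
\begin{multline}\label{eq:law}
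\E\,D(\cM_U,\MH)\\
\asymp\min\Big\{1,\sqrt{d_k/M}\Big\}+D(\rho^{\otimes\kappa},\tau^{\otimes\kappa}).
\end{multline}
Moreover, for $0<\Delta<1$, with probability at least $1-\Delta$ the ensemble is an $\epsilon$-approximate $k$-design with
\begin{equation}\label{eq:explicit}
\epsilon=\sqrt{\frac{d_k}{M}}+2\kappa\delta+\sqrt{\frac{12k\lambda_1\log(1/\Delta)}{M}} .
\end{equation}
\end{theorem}

Equation~\eqref{eq:explicit} implies the theorem of Ref.~\cite{WR} and needs no assumption on $\delta$. The required bath dimension scales as $d_k\le d^k$ in place of $d^{2k-1}$. For a maximally mixed qubit, a mean error $\epsilon$ needs $M$ of order $k/\epsilon^2$, while \eqref{eq:WR} grows exponentially in $k$. For fixed $A$, the attainable design order is therefore exponential in the number of bath qubits, where \eqref{eq:WR} gives a linear order. The cost of imperfect thermalization is linear in $\delta$ and stops growing at $k=d$. Both sides of \eqref{eq:law} refer to the same state, so the law is sharp for each $\ket\Psi$ individually.

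It has long been known that, for general $\rho$, a random basis leads to the \emph{Scrooge} (or GAP) ensemble \cite{JRW,GLMTZ}. Its $k$-th moment is
\begin{equation}\label{eq:scrooge}
\cS(\rho):=\E\,F(\sqrt\rho\,g),\qquad F(x):=\frac{(xx^\dagger)^{\otimes k}}{\|x\|^{2k-2}},
\end{equation}
where $g$ is a standard complex Gaussian vector and $F(0)=0$. In particular $\cS(\tau)=\MH$. Goldstein \emph{et al.}\ \cite{GLMTZ,GLTZ} proved convergence for each bounded test function, and our upper bound $\sqrt{d_k/M}$ is a short consequence of their variance estimate. Ippoliti and Ho \cite{IH} expanded $\cS(\rho)$ perturbatively around $\tau$. Counting arguments show that a design needs many elements (see, e.g., Ref.~\cite{MS}), but they do not give the factor $\epsilon^{-2}$. The main new parts of Theorem~\ref{thm:haar} are the matching lower bound and the nonperturbative, two-sided dependence on $\rho$, both uniform in $d$ and $k$.

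\emph{Measurement bases of limited randomness.}
Ref.~\cite{WR} asks whether the Haar measure can be replaced by a unitary design. For a measure $\nu$ on $\mathrm U(M)$, let $\Phi_\nu(X)=\E_\nu U^{\otimes t}XU^{\dagger\otimes t}$. We call $\nu$ a \emph{$t$-design with relative error} $\gamma\in[0,1]$ if $\Phi_\nu-(1-\gamma)\Phi_{\rm Haar}$ and $(1+\gamma)\Phi_{\rm Haar}-\Phi_\nu$ are completely positive. It is \emph{exact} if $\gamma=0$.

The closest result is due to Mok, Haug, Ho and Preskill \cite{Mok}, who obtain Scrooge $k$-designs from unitary $2k$-designs. They replace normalized states by unnormalized ones, at a cost controlled by the purity of $\rho$, so $A$ has to be large. The results for global states drawn from designs \cite{Cotler,Ghosh} also need a large subsystem. The next theorem covers a fixed subsystem, which is the setting of Ref.~\cite{WR}, and determines the design order needed there.

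\begin{theorem}\label{thm:design}
Let $\rho$ have rank $r$, and let $e_j$ be the $j$-th elementary symmetric polynomial in its eigenvalues.

(a) For every $t$-design $\nu$ with relative error $\gamma$ and every integer $1\le j\le r$,
\begin{equation}\label{eq:designupper}
\E_\nu D(\cM_U,\cS(\rho))\le\sqrt{\frac{2d_k}{M}}+\eta_j+3^t\sqrt{\gamma d_k},
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta_j:=\frac{k}{j^je_j}\left(\frac{Ck^2j^2(1+t\lambda_1)}{t^2}\right)^{j+1}.
\end{equation}

(b) If $r\ge2$ and $t\ge2$, the supremum over exact $t$-designs satisfies
\begin{equation}\label{eq:designlaw}
\sup_\nu\E_\nu D(\cM_U,\cS(\rho))\asymp_{\rho,k}\frac1{\sqrt M}+\frac1{t^{r+1}},
\end{equation}
with constants that depend only on $\rho$ and $k$.
\end{theorem}

For a maximally mixed qubit and fixed $k$, the worst-case design error is thus of order $M^{-1/2}+t^{-3}$. In the setting of part (b), exact designs guarantee the accuracy of a Haar-random basis precisely when $t$ is at least of order $M^{1/(2r+2)}$.

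Since $e_1=1$, we have $\eta_1\le Ck^5/t^2$ for every $\rho$ in every dimension. For fixed $t$ and $\gamma>0$, there are $t$-designs with relative error $\gamma$ made of one-dimensional circuits of depth $O(\log N)$ on $N$ qubits \cite{SHH}. Fix $d,k,\epsilon,\Delta$, and choose first $t$ and then $\gamma$. For a bath of sufficiently many qubits, Markov's inequality shows that such circuits achieve $D(\cM_U,\cS(\rho))\le\epsilon$ with probability at least $1-\Delta$, for any given $\ket\Psi$. By Lemma~\ref{lem:bias} below, the ensemble is then an $(\epsilon+2\kappa\delta)$-approximate $k$-design. Our bound is informative only when $t$ is a large multiple of $k$, so it does not supersede Ref.~\cite{Mok} at $t=2k$.

\emph{Underlying ideas.}
Write $\ket\Psi=\sum_zK\ket z\otimes\ket z$ with $K:\CC^M\to\CC^d$, so that $KK^\dagger=\rho$. Let $b_z$ be the columns of $U$, and take their complex conjugates as the measurement basis. This convention is harmless, because conjugation preserves the Haar measure and the design property. Then
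\begin{equation}
\cM_U=\sum_zF(x_z),\qquad x_z:=Kb_z .
\end{equation}
A Gaussian vector in $\CC^M$ is a uniform unit vector times an independent radius of mean square $M$. As $F$ is homogeneous of degree two, this gives
\begin{equation}\label{eq:mean}
\E\,\cM_U=\cS(KK^\dagger).
\end{equation}
This holds for any $K$ if \eqref{eq:scrooge} is used for all positive semidefinite operators.

The design error therefore consists of a bias $\cS(\rho)-\MH$ and a fluctuation $\cM_U-\cS(\rho)$. They produce the two terms of \eqref{eq:law}. Unitary designs add a third term because $F$ is not a polynomial. Roughly speaking, polynomials of degree $t$ cannot resolve outcomes with $p_z\lesssim1/(tM)$, and these carry a total probability of order $t^{-(r+1)}$. We now state one lemma for each step. Their proofs are in the appendices.

\emph{Imperfect thermalization.}
Put $a_i:=d\lambda_i-1$, and define $\beta$ as the unique positive solution of
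\begin{equation}\label{eq:beta}
\frac\kappa d\sum_{i=1}^d\min\Big\{\frac{a_i^2}{\beta^2},\frac{|a_i|}{\beta}\Big\}=1 .
\end{equation}
For $\rho=\tau$ set $\beta=0$.

\begin{lemma}[Bias]\label{lem:bias}
For every $\rho$ we have $D(\cS(\rho),\MH)\le2\kappa\delta$ and
\begin{equation*}
D(\cS(\rho),\MH)\asymp\min\{1,\beta\}\asymp D(\rho^{\otimes\kappa},\tau^{\otimes\kappa}).
\end{equation*}
\end{lemma}

If $\rho$ is a mixture of $\tau$ and a pure state, then $a_1=d\delta$, and \eqref{eq:beta} forces $\beta\ge\kappa\delta$. The term $2\kappa\delta$ in \eqref{eq:explicit} is therefore optimal up to a constant whenever it is below one. Other spectra do better: if all $a_i=\pm2\delta$, then $\beta=2\sqrt\kappa\,\delta$.

\emph{Fluctuations for Haar-random bases.}
The terms $F(x_z)$ are dependent. To bound their fluctuation from below, we group the basis vectors into pairs and toss a coin for each pair to decide whether to rotate it by $45^\circ$. This preserves the Haar measure and exposes a sum of matrices with independent signs.

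\begin{lemma}[Fluctuations]\label{lem:fluct}
For every $\ket\Psi$,
\begin{align}
\E\,D(\cM_U,\cS(\rho))&\le\sqrt{d_k/M},\label{eq:f1}\\
\E\,D(\cM_U,\cS(\rho))&\ge c\,(1-\Tr\rho^2)^2/\sqrt M,\label{eq:f2}\\
\E\,D(\cM_U,\MH)&\ge c\min\{1,\sqrt{d_k/M}\}.\label{eq:f3}
\end{align}
Moreover, $D(\cM_U,\cM_{U'})\le\sqrt{k\lambda_1}\,\|U-U'\|_2$ for all unitaries $U,U'$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:haar}.}
The upper bound in \eqref{eq:law} follows from the triangle inequality, Lemma~\ref{lem:bias}, \eqref{eq:f1} and $D\le1$. By \eqref{eq:mean} and convexity, the mean error is at least $D(\cS(\rho),\MH)$. Averaging this bound with \eqref{eq:f3} and using Lemma~\ref{lem:bias} gives the lower bound.

The same lemmas bound the mean error by $\sqrt{d_k/M}+2\kappa\delta$. A function on $\mathrm U(M)$ that is $L$-Lipschitz in Hilbert--Schmidt norm exceeds its Haar mean by $u$ with probability at most $e^{-Mu^2/(12L^2)}$ \cite[Cor.~17]{Meckes}. Taking $L^2=k\lambda_1$ proves \eqref{eq:explicit}. \hfill$\square$

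\emph{Passing to unitary designs.}
Polynomial approximations of the normalization in $F$ were used in Refs.~\cite{Cotler,AHJ,Wu}. Ours leaves a positive remainder, whose trace norm is then itself a polynomial, and its variance bound does not grow with the degree.

\begin{lemma}[Polynomial part]\label{lem:poly}
Let $1\le j\le r$ and $t\ge6kj$. There is a decomposition $\cM_U=\cP_U+\cR_U$ with $\cR_U\ge0$ such that every $t$-design $\nu$ with relative error $\gamma$ satisfies
\begin{align*}
\E_\nu\Tr\cR_U&\le\eta_j+3^t\gamma,\\
\E_\nu\|\cP_U-\E\,\cP_U\|_1&\le\sqrt{8d_k/M}+3^t\sqrt{\gamma d_k}.
\end{align*}
\end{lemma}

For the converse, we choose the basis vectors one after another and tilt the distribution of each in a way that moments of order $t$ cannot detect. Ghosh \emph{et al.}\ \cite{Ghosh} used an orthogonal-polynomial tilt to show that global state $(2k-1)$-designs do not suffice. Ref.~\cite{WGQ} observes that global state designs of fixed order need not give weak convergence of the ensemble. The obstruction here concerns unitary designs of any order and already appears in the second moment.

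\begin{lemma}[Biased designs]\label{lem:tilt}
For $r\ge2$, $t\ge2$ and every $\ket\Psi$, there is an exact $t$-design $\nu$ with
\begin{equation*}
\E_\nu D(\cM_U,\cS(\rho))\ge c_\rho t^{-(r+1)}-C_\rho M^{-1/2}.
\end{equation*}
\end{lemma}

\emph{Proof of Theorem~\ref{thm:design}.}
We have $j^je_j\le j^j/j!\le e^j$. If $t<6kj$, it follows that $\eta_j\ge1$ once $C\ge36e$, and (a) is trivial. Otherwise write
\begin{equation*}
\cM_U-\cS(\rho)=(\cP_U-\E\,\cP_U)+\cR_U-\E\,\cR_U .
\end{equation*}
Applying Lemma~\ref{lem:poly} to $\nu$ and to the Haar measure gives (a).

The choice $j=r$, $\gamma=0$ gives the upper bound in (b). The Haar measure is an exact $t$-design, so by \eqref{eq:f2} the supremum is at least $c_\rho'M^{-1/2}$. A suitable convex combination of this bound and Lemma~\ref{lem:tilt} gives the lower bound. \hfill$\square$

\emph{Conclusions.}
For a Haar-random basis, two quantities fix the mean design error up to universal constants: the ratio $d_k/M$, and the distinguishability of $\min\{k,d\}$ copies of $\rho$ from infinite temperature. For exact unitary designs and a fixed mixed state, the rank of $\rho$ fixes the worst-case rate in $t$. We have not determined the optimal joint dependence on $t$ and $k$. Also, Lemma~\ref{lem:tilt} uses a design adapted to $\ket\Psi$. Natural ensembles such as local random circuits may converge much faster than their design order guarantees, but a proof would have to use more than the design property.

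\clearpage
\appendix
\onecolumngrid

\section{Auxiliary Lemmas}

We use the following classical facts \cite{Folland}. For $m\ge2$, the $L^2$ space of the unit sphere of $\CC^m$ splits into pairwise inequivalent irreducible $\mathrm U(m)$-modules $H^{a,b}$, the harmonics of bidegree $(a,b)$. As a function of the inner product $\zeta$ of two unit vectors, the normalized zonal function of $H^{n+p,n}$ is
\begin{equation}\label{eq:zonal}
\zeta^{p}\,P_n^{(m-2,p)}(2|\zeta|^2-1)\Big/\binom{n+m-2}{n},
\end{equation}
where $P_n^{(\cdot,\cdot)}$ is a Jacobi polynomial. It is a diagonal matrix element of a unitary representation, so its modulus is at most one for $|\zeta|\le1$.

The first lemma is a matrix-valued form of the variance estimate of Ref.~\cite{GLTZ}.

\begin{lemma}[Variance]\label{lem:var}
Let $f$ be a bounded, phase-invariant, Hermitian-matrix-valued function on the unit sphere of $\CC^M$. For any set $I$ of columns of a Haar unitary, $X=\sum_{z\in I}f(b_z)$ satisfies $\E\|X-\E X\|_2^2\le2M\,\E\|f(b_1)\|_2^2$.
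\end{lemma}
\begin{proof}
Expanding in an orthonormal operator basis reduces the claim to real-valued $f$, and we may subtract the mean. Then $f\in\bigoplus_{n\ge1}H^{n,n}$. The map $f\mapsto\E[f(b_2)\,|\,b_1=\cdot\,]$ commutes with $\mathrm U(M)$. It acts on $H^{n,n}$ as the value of the zonal function at $\zeta=0$, which is $(-1)^n/\binom{n+M-2}{n}\le2/(M(M-1))$. Hence $\E X^2\le(M+2)\E f^2\le2M\,\E f^2$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:lip}
$\|F(x)-F(y)\|_1\le\sqrt k\,\|x-y\|\,(\|x\|+\|y\|)$.
\end{lemma}
\begin{proof}
We may assume $x,y\neq0$. Let $\omega=|\langle x,y\rangle|^2/(\|x\|^2\|y\|^2)$. The formula for the trace distance of two rank-one operators and the inequality $1-\omega^k\le k(1-\omega)$ give
\[
\|F(x)-F(y)\|_1^2=(\|x\|^2-\|y\|^2)^2+4\|x\|^2\|y\|^2(1-\omega^k)\le k\,\|xx^\dagger-yy^\dagger\|_1^2 .
\]
Now use $xx^\dagger-yy^\dagger=(x-y)x^\dagger+y(x-y)^\dagger$.
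\end{proof}

\begin{lemma}[Outcome probabilities]\label{lem:s}
Let $s=M\|Kb\|^2$ for a uniform unit vector $b$. For integers $n\ge1$ and $1\le j\le r$, and for $u>0$,
\[
\E s^n\le\prod_{i=1}^{n-1}(1+i\lambda_1)\le n!,\qquad \mathrm{Prob}[s\le u]\le\frac{(eu)^j}{j^je_j}.
\]
\end{lemma}
\begin{proof}
Let $b=g/\|g\|$ with $g$ Gaussian. Then $W=\|Kg\|^2$ satisfies $\E[W|b]=s$, so $\E\varphi(s)\le\E\varphi(W)$ for convex $\varphi$. The variable $W$ is distributed as $\sum_i\lambda_i\xi_i$, with independent exponential $\xi_i$ of mean one. Its cumulants are $(n-1)!\sum_i\lambda_i^n\le(n-1)!\lambda_1^{n-1}$. The right-hand sides are the cumulants of a gamma variable with mean one and shape $1/\lambda_1$. Moments are polynomials in the cumulants with nonnegative coefficients, which proves the first claim. For the second,
$\mathrm{Prob}[s\le u]\le e^{\theta u}\prod_i(1+\theta\lambda_i)^{-1}\le e^{\theta u}/(\theta^je_j)$, and we take $\theta=j/u$.
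\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}

Assume $\rho\ne\tau$, and identify diagonal matrices with vectors. For $w\in[0,\infty)^d$, define the measure $Q(w)=w^{\otimes m}/(\sum_iw_i)^{m-1}$ on $\{1,\dots,d\}^m$, with $Q(0)=0$. Let $P(\mu)=\E\,Q(\mu_1\xi_1,\dots,\mu_d\xi_d)$. We treat two cases together:
\begin{itemize}
\item[(i)] $m=k$, and the $\xi_i$ are independent exponential variables of mean one;
\item[(ii)] $m=\kappa$, and all $\xi_i=1$.
\end{itemize}
Put $T=\|P(\lambda)-P(\tau)\|_1$. In case (ii), $T=2D(\rho^{\otimes\kappa},\tau^{\otimes\kappa})$. In case (i), $P(\lambda)$ is the diagonal of $\cS(\rho)$ in the product eigenbasis of $\rho$. Both $\cS(\rho)$ and $\cS(\tau)$ are supported on the symmetric subspace and commute with $V^{\otimes k}$ for all diagonal unitaries $V$. They are therefore diagonal in the occupation-number basis, whose vectors have disjoint supports in the product basis. Hence $T=2D(\cS(\rho),\MH)$. We show that $T\asymp\min\{1,\beta\}$ in both cases.

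Let $q=\kappa/d$, and let $h_i$ be $a_i/\beta$ clipped to $[-1,1]$. From \eqref{eq:beta} and $\sum_ia_i=0$ we get
\begin{equation}\label{eq:h}
q\sum_ia_ih_i=\beta,\qquad q\sum_ih_i^2\le1,\qquad q\sum_i|a_i-\beta h_i|\le\beta,\qquad q\Big|\sum_ih_i\Big|\le1 .
\end{equation}

\emph{Upper bounds.}
Since $\|\partial Q/\partial w_i\|_1\le2m-1$, we have
\begin{equation}\label{eq:l1}
\|P(\lambda)-P(\mu)\|_1\le2m\|\lambda-\mu\|_1 .
\end{equation}
Next let $\mu_i=(1+v_i)/d$ with $|v_i|\le1$. Apply Lemma~\ref{lem:lip} to the vectors $(\sqrt{\mu_i\xi_i})_i$ and $(\sqrt{\xi_i/d})_i$, take diagonals, and use Cauchy--Schwarz. This gives
\begin{equation}\label{eq:l2}
\|P(\mu)-P(\tau)\|_1\le(1+\sqrt2)\sqrt m\,\|\sqrt\mu-\sqrt\tau\|_2\le3\sqrt{m/d}\,\|v\|_2 .
\end{equation}
In case (i) there is also a bound independent of $k$:
\begin{equation}\label{eq:chi}
T\le2\sqrt2\,\|a\|_2 .
\end{equation}
It is trivial if $\|a\|_2^2>1/2$. Otherwise let $\Lambda$ be the density of the law of $(\lambda_i\xi_i)_i$ with respect to that of $w=(\xi_i/d)_i$. Direct integration gives $\E\Lambda(w)^2=\prod_i(1-a_i^2)^{-1}\le1+2\|a\|_2^2$. Since $\E\|Q(w)\|_1^2\le2$, we obtain $T\le\E[\|Q(w)\|_1|\Lambda(w)-1|]\le2\|a\|_2$.

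The positive and negative parts of $a$ each have $\ell_1$ norm $d\delta$, so $\|a\|_2\le\sqrt2\,d\delta$. Thus \eqref{eq:l1} and \eqref{eq:chi} give $D(\cS(\rho),\MH)\le2\kappa\delta$.

Now suppose $\beta\le1$. If $m=\kappa$, take $v=\beta h$. Then \eqref{eq:h}--\eqref{eq:l2} give $T\le5\beta$. If $m>\kappa$, we are in case (i) with $q=1$. Then \eqref{eq:beta} forces $|a_i|\le\beta$ for all $i$, so $\beta=\|a\|_2$ and \eqref{eq:chi} applies. As $T\le2$ always, we have $T\le5\min\{1,\beta\}$.

\emph{Lower bound.}
Taking marginals does not increase $T$, so we may set $m=\kappa$ in both cases. For $u\in[0,1]$ define
\[
\mu_i=\frac{1+ua_i}{d},\qquad w_i=\mu_i\xi_i,\qquad W_u=\sum_iw_i,\qquad \pi_u=\frac{w}{W_u},\qquad \tilde P_u=\E\,\pi_u^{\otimes\kappa}.
\]
The variable $W_0$ has mean one and is independent of the direction of $\xi$, which determines $\pi_u$. Hence $\tilde P_u=\E[W_0\pi_u^{\otimes\kappa}]$. In particular $\tilde P_0=P(\tau)$, and
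\[
\|\tilde P_1-P(\lambda)\|_1\le\E|W_1-W_0|\le\|\lambda-\tau\|_1\le T .
\]
The last step holds because $P(\lambda)$ has first marginal $\lambda$. So $\|\tilde P_1-\tilde P_0\|_1\le2T$.

Let $\chi$ be the function that clips to $[-2401,2401]$. Let $\varphi(u)$ be the mean of $\chi(h_{i_1}+\dots+h_{i_\kappa})$ under $\tilde P_u$. Then $\varphi$ is continuous and $\varphi(1)-\varphi(0)\le CT$. For $u<1$ we have
$\partial_u\pi_{u,i}=\sum_j(a_i-a_j)\xi_i\xi_j/(dW_u)^2$, and $\xi_i/(dW_u)\le1/(1-u)$. We may therefore differentiate under the expectation:
\begin{equation}\label{eq:deriv}
\varphi'(u)=\frac{\kappa}{2d^2}\sum_{i,j}(a_i-a_j)\,\E\Big[\frac{\xi_i\xi_j}{W_u^2}\big(\chi(Z+h_i)-\chi(Z+h_j)\big)\Big].
\end{equation}
Here $Z=h_{i_2}+\dots+h_{i_\kappa}$, with indices drawn independently from $\pi_u$ given $\xi$. Every term in \eqref{eq:deriv} is pointwise nonnegative, because $\chi$ is nondecreasing and $h_i$ is a nondecreasing function of $a_i$.

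Let $u\le\min\{1/2,1/\beta\}$. By \eqref{eq:h}, each of
\[
\kappa\Big|\sum_i\mu_ih_i\Big|,\qquad \kappa\Big(\sum_i\mu_i^2h_i^2\Big)^{1/2},\qquad \kappa\sum_i\mu_ih_i^2
\]
is at most $1+u\beta\le2$. Split $Z$ into its conditional mean given $\xi$ and the deviation from it. Using $\operatorname{Var}\xi_i\le1$ and $\E W_u=1$, we find
\[
\E[W_u|Z|]\le\kappa\,\E\Big|\sum_iw_ih_i\Big|+\E\Big(W_u\,\kappa\sum_iw_ih_i^2\Big)^{1/2}\le2+2+\sqrt2<6 .
\]
Also $\E W_u^{-1}\le2\,\E W_0^{-1}\le2d/(d-1)\le4$. For fixed $i,j$, each of the five events
\[
\xi_i<\tfrac1{10},\qquad \xi_j<\tfrac1{10},\qquad W_u>10,\qquad W_u^{-1}>40,\qquad W_u|Z|>60
\]
thus has probability at most $1/10$. If none occurs, then $|Z|\le2400$ and $\xi_i\xi_j/W_u^2\ge10^{-4}$. Therefore
\[
\varphi'(u)\ge c\,\frac{\kappa}{2d^2}\sum_{i,j}(a_i-a_j)(h_i-h_j)=c\,q\sum_ia_ih_i=c\beta .
\]
Integrating over this range of $u$, and using $\varphi'\ge0$ beyond it, gives $T\ge c\min\{1,\beta\}$. \hfill$\square$

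\section{Proof of Lemma~\ref{lem:fluct}}

On the symmetric subspace, $\|\cdot\|_1\le\sqrt{d_k}\|\cdot\|_2$. By Lemma~\ref{lem:s}, $\E\|F(x_1)\|_2^2\le2/M^2$. So \eqref{eq:f1} follows from \eqref{eq:mean} and Lemma~\ref{lem:var}. Lemma~\ref{lem:lip} and Cauchy--Schwarz give $D(\cM_U,\cM_{U'})\le\sqrt k\,\|K(U-U')\|_2$, which proves the Lipschitz bound. It remains to prove the two lower bounds.

\emph{Independent signs.}
For $j\le M/2$, write $x=x_{2j-1}$, $y=x_{2j}$ and $x_\pm=(x\pm y)/\sqrt2$. Put
\[
Y_j^+=F(x)+F(y),\qquad Y_j^-=F(x_+)+F(x_-),\qquad Z_j=Y_j^+-Y_j^-,\qquad w_j=\Tr Y_j^\pm=\|x\|^2+\|y\|^2 .
\]
Lemma~\ref{lem:s} gives $\E w_j^2\le8/M^2$ and $\E w_j^3\le48/M^3$. Let $\sigma_j$ be independent uniform signs. Obtain $U_\sigma$ from $U$ by applying a Hadamard matrix to each pair of columns with $\sigma_j=-1$. Every $U_\sigma$ is Haar distributed, and $\cM_{U_\sigma}-\cM_{U_{-\sigma}}=\sum_j\sigma_jZ_j$. Hence, for any fixed operator $X_0$,
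\begin{equation}\label{eq:symm}
4\,\E\,D(\cM_U,X_0)\ge\E\Big\|\sum_j\sigma_jZ_j\Big\|_1 .
\end{equation}

\emph{Size of one term.}
Let $\Gamma=\|x\|^2\|y\|^2-|\langle x,y\rangle|^2$, and suppose $\Gamma>0$. Choose unit vectors $v\perp x$ and $v'\perp y$ in the span of $x,y$. The projector $vv^\dagger\otimes v'v'^\dagger\otimes\id$ annihilates $Y_j^+$. Its trace against $F(x_\pm)$ equals $\Gamma^2/(4\|x\|^2\|y\|^2\|x_\pm\|^2)$. Since $Z_j$ is traceless, it follows that $\|Z_j\|_1\ge8\Gamma^2/w_j^3$.

We have $\Gamma=\|x\wedge y\|^2$, and $\wedge^2\CC^M$ is irreducible. Thus $\E\Gamma=e_2/\binom M2\ge(1-\Tr\rho^2)/M^2$. By Cauchy--Schwarz, $\E[\Gamma^2/w_j^3]\ge(\E\Gamma)^2/\E w_j^3$. There are at least $M/3$ pairs, so
\begin{equation}\label{eq:mass}
\E\sum_j\|Z_j\|_1\ge\frac{(1-\Tr\rho^2)^2}{18}.
\end{equation}

\emph{Summing the terms.}
We use the fourth-moment method familiar from noncommutative Khintchine inequalities \cite{HM}. Let $B_j$, $j\le M/2$, be Hermitian matrices of rank at most four. Put $Q=\sum_jB_j^2$ and $X=\sum_j\sigma_jB_j$. Then $\E_\sigma\Tr X^2=\Tr Q$. Since $\Tr(B_iB_j)^2\le\Tr B_i^2B_j^2$, we also have $\E_\sigma\Tr X^4\le3\Tr Q^2\le3\|Q\|\Tr Q$. H\"older's inequality $\E_\sigma\Tr X^2\le(\E_\sigma\|X\|_1)^{2/3}(\E_\sigma\Tr X^4)^{1/3}$ and the rank bound yield
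\begin{equation}\label{eq:khin}
\sqrt{3\|Q\|}\;\E_\sigma\|X\|_1\ge\Tr Q\ge\frac1{2M}\Big(\sum_j\|B_j\|_1\Big)^2 .
\end{equation}
For $B_j=Z_j$, the bound $\|Q\|\le\Tr Q$ gives $\E_\sigma\|X\|_1\ge\sum_j\|Z_j\|_1/\sqrt{6M}$. With \eqref{eq:symm} and \eqref{eq:mass}, this proves \eqref{eq:f2}.

\emph{The factor $\sqrt{d_k}$.}
Let $\bar\epsilon=\E\,D(\cM_U,\MH)$. To prove \eqref{eq:f3}, we may assume $\bar\epsilon\le10^{-8}$. A partial trace gives $\delta\le\bar\epsilon$, so $\Tr\rho^2\le\lambda_1\le3/4$. The right side of \eqref{eq:mass} is then at least $1/288$.

Let $\cN=\cM_{U_\sigma}+\cM_{U_{-\sigma}}$. This operator does not depend on $\sigma$, has trace two, and dominates $\sum_j(Y_j^++Y_j^-)$. Let $\Pi$ be its spectral projector for $[0,4/d_k]$, and $\Pi^\perp=\id-\Pi$. Since $\MH\le\id/d_k$, we have $\Tr\Pi^\perp\cN\le2\Tr\Pi^\perp(\cN-2\MH)$. Hence $\E\Tr\Pi^\perp\cN\le4\bar\epsilon$. For $Y\ge0$, the gentle measurement inequality reads $\|Y-\Pi Y\Pi\|_1\le2(\Tr Y\,\Tr\Pi^\perp Y)^{1/2}$. With Cauchy--Schwarz it gives
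\[
\E\sum_j\|Z_j-\Pi Z_j\Pi\|_1\le2\sqrt{8\bar\epsilon}\le6\cdot10^{-4}.
\]
Set $B_j=\Pi Z_j\Pi$ if $w_j\le10^4/M$, and $B_j=0$ otherwise. The discarded terms have mean total trace norm at most $2\cdot10^{-4}M\sum_j\E w_j^2\le8\cdot10^{-4}$. Therefore $\E\sum_j\|B_j\|_1\ge10^{-3}$.

For a retained term, $B_j^2\le2(\Pi Y_j^+\Pi)^2+2(\Pi Y_j^-\Pi)^2\le2w_j\Pi(Y_j^++Y_j^-)\Pi$. Summing gives $\|Q\|\le8\cdot10^4/(Md_k)$. For fixed $U$, compressing by $\Pi$ does not increase $\E_\sigma\|\sum_j\sigma_jZ_j\|_1$. By Jensen's inequality, neither does discarding terms. So \eqref{eq:symm} and \eqref{eq:khin} give
\[
4\bar\epsilon\ge c\,\frac{\sqrt{Md_k}}{M}\,\E\Big(\sum_j\|B_j\|_1\Big)^2\ge c'\sqrt{d_k/M}.
\]
This proves \eqref{eq:f3}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:poly}}

Let $q=j+2\le3j$. Let $n$ be the largest odd integer not exceeding $t/(2kq)$, so that $n\ge t/(6kq)$. Let $l$ be the odd one of $k-1$ and $k$. Put
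\[
L=8(1+t\lambda_1),\qquad y=L/n^2,\qquad \ell=lq(n-1).
\]
Then $2\ell+2\le t$. By Lemma~\ref{lem:s}, under the Haar measure,
\begin{equation}\label{eq:smom}
\E s^{t+1}\le(L/8)^t,\qquad \E s^{2+i}\le2(L/8)^i\quad(0\le i\le2\ell).
\end{equation}

We use a power of the Fej\'er kernel, as in Jackson's approximation theorem:
\begin{equation}\label{eq:T}
T(s)=\Big[\frac1{n^2}\prod_{i=1}^{n-1}4\Big(\sin^2\frac{i\pi}{n}-\frac sL\Big)\Big]^q,\qquad T(L\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^{2q}.
\end{equation}
As $n$ is odd, the factors come in equal pairs, so $T\ge0$ everywhere. Moreover $T(0)=1$, and
\[
T(s)\le\min\{1,(y/s)^q\}\quad(0<s\le L),\qquad |1-T(s)|^l\le(4s/L)^\ell\quad(s>L).
\]
As $l$ is odd, $R:=1-(1-T)^l$ is nonnegative. With $s_z=M\|x_z\|^2$, define
\[
\cP_U=\sum_z(1-T(s_z))^lF(x_z),\qquad \cR_U=\sum_zR(s_z)F(x_z)\ge0 .
\]
The polynomial $(1-T(s))^l=\sum_i\alpha_is^i$ has degree at most $\ell$ and is divisible by $s^{k-1}$. For $i\ge k-1$, the operator $s_z^iF(x_z)$ is $M^i$ times a partial trace of $(x_zx_z^\dagger)^{\otimes(i+1)}$. So $\cP_U$ is a polynomial of degree at most $\ell+1\le t/2$ in each of $U$ and $\bar U$.

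\emph{Haar averages.}
By \eqref{eq:smom}, $\E[s^2(1-T)^{2l}]\le\E s^2+\E[s^2(4s/L)^{2\ell}]\le4$. Lemma~\ref{lem:var} then gives
\begin{equation}\label{eq:varP}
\E\|\cP_U-\E\,\cP_U\|_2^2\le8/M .
\end{equation}
Next, $\E\Tr\cR_U=\E[sR(s)]$. For $s>L$ we have $R\le2(4s/L)^t$, so this range contributes at most $2^{1-t}$. For $s\le L$ we have $R\le kT$, and hence
\[
sR(s)\le k\min\{y,y^qs^{1-q}\}=k(q-1)y^q\int_y^\infty u^{-q}\,\mathbf 1\{s\le u\}\,\mathrm du .
\]
By Lemma~\ref{lem:s},
\[
\E\Tr\cR_U\le\frac{k(j+1)e^j}{j^je_j}\,y^{j+1}+2^{1-t}.
\]
Now $y\le Ck^2j^2(1+t\lambda_1)/t^2$. Also $j^je_j\le e^j$ and $2^{-t}\le(4j/t)^{2j+2}$, the latter because $t^m2^{-t}\le m^m$ for $m=2j+2$. Therefore $\E\Tr\cR_U\le\eta_j$ if the constant in \eqref{eq:eta} is large enough.

\emph{Design averages.}
Let $X=x_{z_1}\otimes\dots\otimes x_{z_m}$ with $m\le t$. The design property gives $\pm(\E_\nu-\E)XX^\dagger\le\gamma\,\E XX^\dagger$. Consequently $\|(\E_\nu-\E)XX^\dagger\|_1\le\gamma\,\E\|X\|^2$. Put $B^2=\E(s\sum_i|\alpha_i|s^i)^2$. Summing over the monomials of $\cP_U$ and using Cauchy--Schwarz, we get
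\[
\|\E\,\cP_U\|_1\le B,\qquad\|(\E_\nu-\E)\cP_U\|_1\le\gamma B,\qquad\|(\E_\nu-\E)\cP_U^{\otimes2}\|_1\le\gamma B^2 .
\]
The product in \eqref{eq:T} shows that $\sum_i|\alpha_i|s^i\le(4+4s/L)^\ell$. By \eqref{eq:smom}, $B^2\le2(9/2)^{2\ell}$, so $B\le3^t/2$.

Since $\Tr\cR_U=1-\Tr\cP_U$, its mean changes by at most $\gamma B$ when we pass to $\nu$. This proves the first claim. Expanding the square in \eqref{eq:varP} gives $\E_\nu\|\cP_U-\E\,\cP_U\|_2^2\le8/M+3\gamma B^2$. The second claim follows from $\|\cdot\|_1\le\sqrt{d_k}\|\cdot\|_2$ on the symmetric subspace. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tilt}}

By taking a partial trace, we may assume $k=2$. We restrict to the support of $\rho$, so that $\rho$ is a positive diagonal $r\times r$ matrix. We may also assume $M\ge2t+4r$, since otherwise the claimed bound is negative for large enough $C_\rho$.

For $x\in\CC^r$ with components $x^{(i)}$, put
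\[
Y(x)=\operatorname{Re}\big[(x^{(1)}\overline{x^{(2)}})^2\big],\qquad f(x)=Y(x)/\|x\|^2=\Tr[OF(x)],
\]
where $O=\frac12(|11\rangle\langle22|+|22\rangle\langle11|)$. For $G\ge0$ and a uniform unit vector $\hat y\in\CC^r$, define
\[
\phi(G)=\Tr[O\,\cS(G)],\qquad\psi(G)=\E[Y(\hat y)f(\sqrt G\,\hat y)].
\]
Both functions are homogeneous of degree one. Phase symmetry gives $\phi(\rho)=0$, whereas $\psi(\rho)=\lambda_1\lambda_2\,\E[Y(\hat y)^2/\langle\hat y,\rho\hat y\rangle]>0$.

\emph{Tilting one vector.}
Let $m\ge t+2r$, and let $v$ be a uniform unit vector in $\CC^m$. Write its first $r$ coordinates as $\sqrt u\,\hat y$. Then $u$, $\hat y$ and the direction of the other coordinates are independent. With $p=m-r-1$, the density of $u$ is $u^{r-1}(1-u)^p/\mathrm B(r,p+1)$, where $\mathrm B$ is the beta function. Define
\[
h(v)=Y(\hat y)J(u),\qquad J(u)=(1-u)^pP_t^{(r+1,2p)}(1-2u)\Big/\binom{t+r+1}{t}.
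\]
The function $J$ is a zonal function \eqref{eq:zonal} for the sphere of $\CC^{r+3}$, evaluated at $\zeta=\sqrt{1-u}$. Hence $|h|\le1$.

We claim that $h$ is orthogonal to every monomial of degree at most $t$ in each of $v$ and $\bar v$. By phase averaging, the integral vanishes unless the monomial has bidegree $(i,i)$ in the first $r$ coordinates and $(i',i')$ in the others. Averaging over the phase of the first coordinate further requires $i\ge2$. The integral over $u$ is then proportional to
\[
\int_0^1u^{r+1}(1-u)^{2p}\,\big[u^{i-2}(1-u)^{i'}\big]\,P_t^{(r+1,2p)}(1-2u)\,\mathrm du .
\]
This is zero by orthogonality, because the bracket has degree less than $t$. So $1+h$ is a probability density with the same moments as the uniform measure up to bidegree $(t,t)$.

Rodrigues' formula reads
\[
u^{r+1}(1-u)^{2p}P_t^{(r+1,2p)}(1-2u)=\frac1{t!}\,\partial_u^t\big[u^{t+r+1}(1-u)^{t+2p}\big].
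\]
Multiply it by $1/u$ and integrate by parts $t$ times. All boundary terms vanish, and we obtain
\begin{equation}\label{eq:gain}
\frac rm\ge\E[uJ(u)]=\frac{\mathrm B(r+1,t+2p+1)}{\mathrm B(r,p+1)\binom{t+r+1}{t}}\ge\frac{c_r}{m\,t^{r+1}} .
\end{equation}
The last step uses $\mathrm B(r+1,t+2p+1)\ge r!/(3m)^{r+1}$ and $\mathrm B(r,p+1)\le(r-1)!\,(2/m)^r$.

\emph{Tilting a basis.}
Suppose $b_1,\dots,b_{z-1}$ have been chosen, with $z\le M/2$. Let $m=M-z+1$ and $G_z=\rho-\sum_{z'<z}x_{z'}x_{z'}^\dagger$. By the polar decomposition, there is an isometry $V_z$ from $\CC^m$ onto $\{b_1,\dots,b_{z-1}\}^\perp$ with $KV_z=(\sqrt{G_z}\ \ 0)$. Fix a measurable choice. Set $b_z=V_zv$, where $v$ is drawn with density $1+h$. After $\lfloor M/2\rfloor$ steps, complete the basis with a Haar-random basis of the orthogonal complement. Call the resulting measure $\nu$.

To see that $\nu$ is an exact $t$-design, take a monomial of degree $t$ in each of $U$ and $\bar U$. Average it over a Haar-random completion of $b_1,\dots,b_z$. By the Weingarten formula, this pairs the entries of the later columns with their conjugate entries, and replaces each pair by an entry of the projector $\id-\sum_{z'\le z}b_{z'}b_{z'}^\dagger$. The result has degree at most $t$ in each of $b_z$ and $\bar b_z$. The last tilt can therefore be removed without changing the expectation. Removing all tilts in reverse order leads to the Haar measure.

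\emph{The bias.}
By \eqref{eq:mean} and the construction, for $z\le M/2$,
\begin{equation}\label{eq:step}
\E_\nu[f(x_z)\,|\,b_1,\dots,b_{z-1}]=\phi(G_z)/m+\E[uJ(u)]\,\psi(G_z).
\end{equation}
The remaining columns together contribute $\E_\nu\phi(G_{\lfloor M/2\rfloor+1})$ to $\E_\nu\Tr[O\cM_U]$.

For $z\le\lfloor M/2\rfloor+1$, let $\theta=(M-z+1)/M\ge1/2$. Since $\nu$ is a $2$-design, Lemmas~\ref{lem:var} and \ref{lem:s} give $\E_\nu\|G_z-\theta\rho\|_2^2\le4/M$. Taking matrix elements between eigenvectors of $G_z$ and of $\rho$ shows that
\[
\|\sqrt{G_z}-\sqrt{\theta\rho}\|_2\le\|G_z-\theta\rho\|_2/\sqrt{\theta\lambda_r}.
\]
As $0\le G_z\le\rho$, Lemma~\ref{lem:lip} now implies
\[
\E_\nu|\phi(G_z)|+\E_\nu|\psi(G_z)-\theta\psi(\rho)|\le C_\rho M^{-1/2}.
\]
With \eqref{eq:gain}, the mean of \eqref{eq:step} is at least $c_\rho/(Mt^{r+1})-C_\rho M^{-3/2}$. Summing over the columns yields
\[
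\E_\nu\Tr\big[O(\cM_U-\cS(\rho))\big]\ge c_\rho t^{-(r+1)}-C_\rho M^{-1/2}.
\]
Since $\|O\|=1/2$, the left side is at most $\E_\nu D(\cM_U,\cS(\rho))$. \hfill$\square$

\end{document}
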